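# A Short Convergence Proof for Spectral Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subtracting the moments of one data set from those of another produces a mixture whose weights have both signs. Zou, Hsu, Parkes and Adams recover the components of such a mixture with a generalized tensor power method, and their main theorem is that it converges quadratically. This paper gives a simpler proof, in which the errors in both the component and its weight are read off from one application of Bernoulli's inequality. The proof yields the theorem as stated in their main text, and halves their explicit bound on the component error. Their explicit bound on the weight error is false as printed. We give a two-dimensional counterexample and prove the bound with the optimal constant.

## 1 Introduction

A topic model fitted to one corpus often spends its effort on themes that every corpus shares. For example, a reader interested in what is distinctive about medical news learns little from topics that also describe the business pages. The contrastive method of Zou *et al.* [1] addresses this by subtracting background moments from foreground moments, so that the distinctive topics are exactly those left with positive weight. The resulting second moment is typically indefinite, which rules out the real whitening step of standard spectral estimators [2]. The main theorem of [1] (Proposition 2 there, made explicit in Proposition 5) shows that a power iteration still finds a component and its weight.

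The proof in [1] bounds the angle between an iterate and its limit, and then needs a second argument, based on comparisons between norms, for the weight. This suggests a question: *Can a single estimate control both errors?*

**Our contributions.** We show that it can. The complete proof (Proposition 4, Appendix B) takes three short steps and relies on no earlier result about tensors. It establishes [1, Proposition 2] unchanged. Relative to [1, Proposition 5], it gives the following bounds, where $\varepsilon$ is the same quantity in both columns and $t^*$ indexes the recovered component.

| | Stated in [1] | Proved here |
|---|---|---|
| Squared component error | $2\varepsilon$ | $\varepsilon$ |
| Weight error | $\lvert\lambda_{t^*}\rvert\varepsilon+\max_{t\ne t^*}\lvert\lambda_t\rvert\varepsilon^{3/2}$ | $\frac32\lvert\lambda_{t^*}\rvert\varepsilon+\min_{t\ne t^*}\lvert\lambda_t\rvert\varepsilon^{3/2}$ |

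The factor $3/2$ is a necessary correction: the weight bound stated in [1] fails with any smaller leading factor (Appendix C). As a supplement, we also give a direct proof that deflation recovers all of the components, a point for which [1] refers to [2].

## 2 Contrastive moments

Consider a model in which each document has a single topic, and the topics $\mu_t\in\mathbb R^D$ are linearly independent probability vectors. Their indices fall into three disjoint sets: foreground only ($\mathcal A$), shared ($\mathcal B$), and background only ($\mathcal C$). The foreground weights $w^{\mathsf f}_t$ are positive on $\mathcal A\cup\mathcal B$, the background weights $w^{\mathsf b}_t$ are positive on $\mathcal B\cup\mathcal C$, and all other weights are zero. Words are independent given the topic, so for $p\in\{2,3\}$ the joint distribution of $p$ words in a foreground document is $M_p^{\mathsf f}=\sum_t w^{\mathsf f}_t\mu_t^{\otimes p}$. The background moments $M_p^{\mathsf b}$ have the same form.

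The following observation from [1] reduces contrastive learning to a decomposition problem (see Appendix A for the proof).

**Proposition 1.** *Let $\gamma>0$ satisfy $\gamma\ge w^{\mathsf f}_t/w^{\mathsf b}_t$ for all $t\in\mathcal B$. Then for $p\in\{2,3\}$,*
$$M_p:=M_p^{\mathsf f}-\gamma M_p^{\mathsf b}=\sum_t\omega_t\,\mu_t^{\otimes p},$$
*with $\omega_t=w^{\mathsf f}_t$ on $\mathcal A$ and $\omega_t\le0$ elsewhere.*

Discard the indices with $\omega_t=0$ and number the rest by $[K]:=\{1,\dots,K\}$. Setting $a_t:=|\omega_t|^{1/2}\mu_t$ and $\lambda_t:=\operatorname{sign}(\omega_t)|\omega_t|^{-1/2}$ gives
$$M_2=\sum_{t=1}^K\sigma_t\,a_t\otimes a_t,\qquad M_3=\sum_{t=1}^K\lambda_t\,a_t\otimes a_t\otimes a_t,\qquad \sigma_t:=\operatorname{sign}(\lambda_t).\tag{1}$$

Power iterations for tensors go back to [3]. The closest work to ours is the analysis in [1], which adapts [2, Lemma 5.1] (see also [4, Section 3.5.1]). That lemma treats orthonormal components and bounds only the component error. Signed mixtures are also treated in [5], using complex whitening, a choice of complex square roots, and an auxiliary estimate valid for small errors.

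All of these analyses rest on the fact that the iteration squares suitably weighted coordinates. Ours does too, and we claim no novelty for it. Ratios of such coordinates are tracked in [2, 6], the underlying commutative algebra is studied in [7], and bounding the tangent of the error angle is classical for the matrix power method. Our contribution is the shorter route from squaring to the two error bounds, together with their sharp constants.

## 3 Power iteration with signed weights

From now on, $a_1,\dots,a_K\in\mathbb R^D$ are any linearly independent vectors, $\lambda_1,\dots,\lambda_K$ are any nonzero reals, and $M_2,M_3$ are given by (1). We write $A$ for the matrix with columns $a_t$, $\dagger$ for the Moore–Penrose pseudoinverse, and $\|\cdot\|$ for the Euclidean or spectral norm. For $u\in\operatorname{range}(A)$ and $v:=M_2^\dagger u$, define
$$F(u):=M_3(I,v,v)=\sum_t\lambda_t\langle a_t,v\rangle^2a_t,\qquad G(u):=M_3(v,v,v)=\sum_t\lambda_t\langle a_t,v\rangle^3 .$$
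The iteration of [1] is $u^{(i+1)}:=F(u^{(i)})$, and $G$ supplies the weight estimate. The main theorem is as follows.

**Proposition 2** (Version with unspecified constants)**.** *Almost every $u^{(0)}\in\operatorname{range}(A)$ admits an index $t^*$ and constants $c_1,c_2>0$ with the following property. For every $i$, with $\tilde u^{(i)}:=\sigma_{t^*}u^{(i)}/\|A^\dagger u^{(i)}\|$ and $\delta:=c_1\exp(-c_22^i)$,*
$$\|\tilde u^{(i)}-a_{t^*}\|^2\le\delta,\qquad \bigl|G(\tilde u^{(i)})-|\lambda_{t^*}|\bigr|\le|\lambda_{t^*}|\delta+\max_{t\ne t^*}|\lambda_t|\,\delta^{3/2}.$$

(Maxima and minima over an empty set are taken to be $0$.) Appendix B contains the explicit version and the proof.

**Where the simplification comes from.** Let $x$ be the coordinate vector of $\tilde u^{(i)}$ in the basis $(a_t)$, and suppose $t^*=1$. The weight estimate is $\sum_t|\lambda_t|x_t^3$. The proof in [1] first reduces its information about $x$ to an angle. It then recovers control of this cubic sum through Hölder's inequality and a comparison of the $\ell_3$ and $\ell_2$ norms.

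However, the $t$-th term has absolute value $|\lambda_tx_t|\cdot x_t^2$, and $\lambda_tx_t$ is, up to a common scale, exactly the quantity that the iteration squares. The first factor is therefore already known to be small for $t\ne1$. What remains of the two errors is $1-x_1$, $1-x_1^2$ and $1-x_1^3$, and one inequality bounds all three. The proof needs no norm comparison, no factorization of $M_2^\dagger$, and no closed formula for the iterates.

**Recovering every component.** To find all the components, [1, Algorithm 2] sets $T:=M_3$ and performs the following round for $k=1,\dots,K$.

1. From a fresh $u^{(0)}\in\operatorname{range}(A)$, apply $u\mapsto T(I,M_2^\dagger u,M_2^\dagger u)$ a total of $N$ times, obtaining $u^{(N)}$.
2. Output $\hat a_k:=u^{(N)}/|\langle u^{(N)},M_2^\dagger u^{(N)}\rangle|^{1/2}$ and $\hat\lambda_k:=T(M_2^\dagger\hat a_k,M_2^\dagger\hat a_k,M_2^\dagger\hat a_k)$.
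3. Subtract $|\hat\lambda_k|\,\hat a_k^{\otimes3}$ from $T$.

The next statement, proved in Appendix D, is not needed for the main theorem.

**Proposition 3.** *For almost every choice of the $K$ starting vectors, the procedure is well defined for all large $N$, and there is a permutation $\pi$ of $[K]$ such that $(\hat a_k,\hat\lambda_k)\to(\sigma_{\pi(k)}a_{\pi(k)},\lambda_{\pi(k)})$ for every $k$ as $N\to\infty$.*

In the setting of Proposition 1, it follows that the pairs $(\hat a_k/\|\hat a_k\|_1,\hat\lambda_k^{-2})$ with $\hat\lambda_k>0$ converge to the foreground-specific pairs $(\mu_t,w_t^{\mathsf f})$, $t\in\mathcal A$.

## 4 Discussion

Keeping the coordinatewise information that squaring provides shortens the convergence proof and also determines its optimal constants. Like the convergence theorem of [1], our results concern exact moments. Proposition 3 accounts for the errors made during deflation but gives no rate. Guarantees for estimated moments would require a quantitative perturbation analysis such as that of [2].

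## References

[1] J. Zou, D. Hsu, D. Parkes, and R. Adams. Contrastive learning using spectral methods. In *Advances in Neural Information Processing Systems 26*, 2013.

[2] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 15:2773–2832, 2014.

[3] L. De Lathauwer, B. De Moor, and J. Vandewalle. On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. *SIAM J. Matrix Anal. Appl.*, 21(4):1324–1342, 2000.

[4] M. Janzamin, R. Ge, J. Kossaifi, and A. Anandkumar. Spectral learning on matrices and tensors, 2020. arXiv:2004.07984.

[5] G. Rabusseau and F. Denis. Learning negative mixture models by tensor decompositions, 2014. arXiv:1403.4224.

[6] V. Sharan and G. Valiant. Orthogonalized ALS: A theoretically principled tensor decomposition algorithm for practical use, 2017. arXiv:1703.01804.

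[7] A. Boralevi, J. Draisma, E. Horobeț, and E. Robeva. Orthogonal and unitary tensor decomposition from an algebraic perspective, 2015. arXiv:1512.08031.

## A Proof of Proposition 1

*Proof.* The coefficient of $\mu_t^{\otimes p}$ is $\omega_t=w_t^{\mathsf f}-\gamma w_t^{\mathsf b}$. This equals $w_t^{\mathsf f}$ on $\mathcal A$, is nonpositive on $\mathcal B$ by the choice of $\gamma$, and is negative on $\mathcal C$. $\square$

## B Convergence of the power iteration

The *scores* of a vector $u=Ay$ are the numbers $s_t(u):=\lambda_ty_t=\lambda_t\langle e_t,A^\dagger u\rangle$.

**Proposition 4.** *Let $u^{(0)}\in\operatorname{range}(A)$ be nonzero, let $t^*$ maximize $|s_t(u^{(0)})|$, and let $i\ge1$. Put*
$$\rho:=\max_{t\ne t^*}\left|\frac{s_t(u^{(0)})}{s_{t^*}(u^{(0)})}\right|,\qquad r:=\rho^{2^i},\qquad \varepsilon:=r^2\lambda_{t^*}^2\sum_{t\ne t^*}\lambda_t^{-2},\qquad \tilde u^{(i)}:=\frac{\sigma_{t^*}u^{(i)}}{\|A^\dagger u^{(i)}\|}.$$
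*Then*
$$\|A^\dagger(\tilde u^{(i)}-a_{t^*})\|^2\le\varepsilon,\qquad \bigl|G(\tilde u^{(i)})-|\lambda_{t^*}|\bigr|\le\bigl(\tfrac32+r\bigr)|\lambda_{t^*}|\,\varepsilon.\tag{2}$$

The definition of $\varepsilon$ gives $r|\lambda_{t^*}|\le|\lambda_t|\sqrt\varepsilon$ for each $t\ne t^*$, so (2) implies the weight bound tabulated in Section 1.

*Proof.* **Squaring.** The matrix $M_2=A\operatorname{diag}(\sigma)A^\top$ has the same range as $A$, because $A^\top$ is onto. Hence $v=M_2^\dagger Ay$ solves $M_2v=Ay$, and matching coefficients of $a_t$ gives $\langle a_t,v\rangle=\sigma_ty_t$. Therefore
$$F(Ay)=\sum_t\lambda_ty_t^2\,a_t,\qquad G(Ay)=\sum_t|\lambda_t|\,y_t^3.\tag{3}$$
In particular, $F$ squares every score.

**One estimate.** Relabel so that $t^*=1$, and consider the unit vector $x:=A^\dagger\tilde u^{(i)}$. After $i\ge1$ squarings, the first score of $u^{(i)}$ is positive, and every other score lies between $0$ and $r$ times the first. Thus $x_1>0$ and
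$$|\lambda_tx_t|\le r|\lambda_1|x_1\le r|\lambda_1|\qquad(t\ne1).\tag{4}$$
The first inequality in (4) gives $1=\sum_tx_t^2\le(1+\varepsilon)x_1^2$. So by Bernoulli's inequality, for every $p>0$,
$$1-x_1^p\le1-(1+\varepsilon)^{-p/2}\le p\varepsilon/2.\tag{5}$$

**Both errors.** Using (3) and (4), and then (5) with $p=1,2,3$,
$$\|x-e_1\|^2=2(1-x_1)\le\varepsilon,$$
$$\bigl|G(Ax)-|\lambda_1|\bigr|\le|\lambda_1|(1-x_1^3)+\sum_{t\ne1}|\lambda_tx_t|\,x_t^2\le|\lambda_1|\bigl[(1-x_1^3)+r(1-x_1^2)\bigr]\le\bigl(\tfrac32+r\bigr)|\lambda_1|\varepsilon.\qquad\square$$

*Proof of Proposition 2.* Suppose $K\ge2$. Outside finitely many hyperplanes of $\operatorname{range}(A)$, the scores of $u^{(0)}$ are nonzero and have distinct absolute values, so $0<\rho<1$. Take
$$c_1:=\max\{\tfrac32,\|A\|^2\}\,\lambda_{t^*}^2\sum_{t\ne t^*}\lambda_t^{-2},\qquad c_2:=2\ln(1/\rho).$$
Then $\delta=\max\{\frac32,\|A\|^2\}\,\varepsilon$. Since $\|u\|\le\|A\|\,\|A^\dagger u\|$ on $\operatorname{range}(A)$, both claims for $i\ge1$ follow from Proposition 4 and the remark after it. If $K=1$, both errors vanish for $i\ge1$. In either case, enlarging $c_1$ covers $i=0$. $\square$

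## C Sharpness of the constants

**Optimality.** Take $K=D=2$, $A=I$, $(\lambda_1,\lambda_2)=(1,-L)$ and $u^{(0)}=(1,\rho/L)$, where $L>0$ and $0<\rho<1$. For $i\ge1$ we have $u^{(i)}=(1,-r/L)$ and $\varepsilon=r^2/L^2$. By (3),
$$\|\tilde u^{(i)}-a_1\|^2=2-\frac{2}{\sqrt{1+\varepsilon}},\qquad G(\tilde u^{(i)})=\frac{1-r\varepsilon}{(1+\varepsilon)^{3/2}}.$$
Fix $\rho$ and $i$, and let $L\to\infty$. The two errors are $\varepsilon+O(\varepsilon^2)$ and $(\frac32+r)\varepsilon+O(\varepsilon^2)$. Hence neither coefficient in (2) can be reduced.

**A counterexample to the printed weight bound.** In the same family, take $L=1$, $\rho=1/2$ and $i=1$. Then $r=1/4$, $\varepsilon=1/16$, and
$$G(\tilde u^{(1)})=\frac{63}{\sqrt{4913}}<\frac{63}{70}=\frac9{10}.$$
The weight error exceeds $1/10$, whereas [1, Proposition 5] asserts that it is at most $\varepsilon+\varepsilon^{3/2}=5/64$.

Further iterations do not help: as $i\to\infty$, the ratio of the error to $\varepsilon+\varepsilon^{3/2}$ tends to $3/2$. The discrepancy arises in the expansion of the cubic form in [1, Appendix B], where the leading term $|\lambda_1|x_1^3$ is written as $|\lambda_1|x_1$.

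**The initial vector.** The condition $i\ge1$ in Proposition 4, left implicit in [1], is also necessary. For $u^{(0)}=-\sigma_1a_1$ we have $\varepsilon=0$ but $\tilde u^{(0)}=-a_1$.

## D Deflation

*Proof of Proposition 3.* Fix starting vectors each of which has nonzero scores with distinct absolute values. This excludes a null set. We show by induction that, for large $N$, each round begins with a tensor $T_N$ that is a linear combination of cubes of vectors in $\operatorname{range}(A)$, and that
$$T_N\to\sum_{t\in S}\lambda_ta_t^{\otimes3}\qquad(N\to\infty),$$
where $S$ is the set of indices not yet recovered. The first round has $S=[K]$.

The update $F_N$ used in the round is a homogeneous quadratic map of $\operatorname{range}(A)$ to itself. It converges, uniformly on bounded sets, to the map $F_S$ that squares the scores in $S$ and sets the others to zero. Relabel so that $1\in S$ maximizes $|s_t(u^{(0)})|$ over $S$. For $0<\eta<1$, define the cone
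$$C_\eta:=\{u\in\operatorname{range}(A): s_1(u)>0,\ |s_t(u)|\le\eta\,s_1(u)\text{ for all }t\ne1\}.$$

The map $F_S$ sends the compact slice $C_\eta\cap\{s_1=1\}$ into $C_{\eta^2}\cap\{s_1=1\}$, which is a compact subset of the interior of $C_\eta$ in $\operatorname{range}(A)$. By uniform convergence and homogeneity, $F_N(C_\eta)\subseteq C_\eta$ for large $N$. Moreover, some fixed iterate $F_S^m(u^{(0)})$ lies in that interior, so $F_N^m(u^{(0)})\in C_\eta$ for large $N$. Hence $u^{(N)}=F_N^N(u^{(0)})\in C_\eta$ for large $N$.

Since $\eta$ is arbitrary, $u^{(N)}/s_1(u^{(N)})\to a_1/\lambda_1$, and the denominator is eventually positive. By the first step in the proof of Proposition 4, $\langle a_t,M_2^\dagger a_1\rangle$ equals $\sigma_1$ for $t=1$ and $0$ otherwise. The normalization is therefore well defined for large $N$, and
$$\hat a_k\to\sigma_1a_1,\qquad\hat\lambda_k\to\lambda_1,\qquad|\hat\lambda_k|\,\hat a_k^{\otimes3}\to\lambda_1a_1^{\otimes3}.$$
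The next round thus satisfies the induction hypothesis with $S\setminus\{1\}$ in place of $S$. $\square$
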